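# Approachability with Constraints: The Necessity of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fournier, Kuperwasser, Munk, Solan, and Weinbaum characterized when Player 1 can approach a set $A$ while keeping the average payoff in an open convex set $D$, and asked for a characterization without convexity. We prove a converse to their theorem. For a bounded domain $D$ of dimension at least three with smooth connected boundary, a characterization by a Borel condition on the payoffs exists if and only if $D$ is convex. The same holds for the existence of a rate of convergence. For integer payoffs the problem is $\Sigma^1_1$-complete, already when $D$ is a union of two open quadrants in the plane.

## 1 Introduction

Blackwell (1956) asked to which sets a player in a repeated game with vector payoffs can force the average payoff to converge. He settled the question for convex targets, and Hou (1971) and Spinat (2002) settled it for all closed targets: a set is approachable exactly when it contains a $B$-set. Dropping convexity of the target thus leaves the theory intact. There is still a geometric criterion, and the rate of convergence is still $1/\sqrt t$.

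Many decision makers must also respect a restriction at every stage. Fournier et al. (2021) modeled this by requiring that the average payoff never leave a set $D$. When $D$ is open and convex, they proved that Player 1 can approach $A$ under this restriction exactly when $\overline A\cap\overline D$ is approachable and he has a safe action, and that the rate $1/\sqrt t$ is preserved. For nonconvex $D$ they gave a sufficient condition for a high-probability version of the concept. Their first open problem is to find a necessary and sufficient condition in the nonconvex case.

We show that this problem has a negative answer, and that among smooth bodies their theorem covers exactly the cases that can be covered. Let $D\subset\mathbb R^n$, $n\ge3$, be any bounded nonconvex domain with smooth connected boundary. We construct a half-space $A$ and a line segment of payoff matrices such that the matrices in which Player 1 can approach $A$ while remaining in $D$ do not form a Borel set. This rules out every criterion built from inequalities between continuous functions of the payoffs by negations and countable conjunctions and disjunctions. In particular, it rules out countably many semialgebraic cases, and criteria given by limits of such functions, computable or not. Along the same segment, convergence can be slower than any prescribed rate.

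We also determine the exact logical complexity of the problem for integer payoffs. When $D$ is a union of two opposite open quadrants and $A$ is a half-plane, the problem is $\Sigma^1_1$-complete, and its high-probability version is $\Pi^0_3$-complete.

The geometric reason is as follows. The boundary of a nonconvex smooth body has a saddle point. The tangent plane at that point meets the body in two opposite sectors, joined by a narrow gate. In our games Player 2 can push the cumulative payoff towards the gate, and Player 1 gets through only if he has obeyed the rules of a given nondeterministic program. Convergence to $A$ then forces this program to make infinitely many successful guesses.

Several ingredients come from earlier work. The simulation of many registers by two counters is due to Minsky (1967). Letting an opponent challenge a claim about a counter is a standard device; see Velner (2015), and Brázdil et al. (2010), who also prove high undecidability for certain games with control states. Computation in vector addition games without states was studied by Fink (2012), Larsson and Wästlund (2013), Niskanen et al. (2016), and Le Roux et al. (2017). The idea of storing finite information in residue classes appears in this literature. The link between recurrent computations and infinite trees is developed in Harel (1986), and the non-Borel set that we use goes back to Lusin (1927). What we add is a simulation that works at every saddle point, and a way of expressing recurrence by the convergence of a two-dimensional average.

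Section 2 presents the model and the results, and reduces the main result to a statement about sets that we call pinched. Section 3 treats pinched sets. Section 4 lists open problems.

## 2 The Model and the Main Result

A game consists of finite action sets $I$ and $J$ and a payoff matrix $U:I\times J\to\mathbb R^n$. At each stage $t\in\mathbb N=\{1,2,\dots\}$ the players simultaneously choose actions $i_t$ and $j_t$, which are then announced. The average payoff is $g_t:=\frac1t\sum_{k\le t}U(i_k,j_k)$. Behavior strategies $\sigma$ of Player 1 and $\tau$ of Player 2 induce a distribution $P_{\sigma,\tau}$ over plays. Targets are nonempty, and $d$ is the Euclidean distance. A *rate* is a sequence $\rho(t)$ of positive numbers that tends to $0$.

The following concepts are those of Fournier et al. (2021).

**Definition 1.** Let $A,D\subseteq\mathbb R^n$, with $D$ open. A strategy $\sigma$ *remains in $D$* if $P_{\sigma,\tau}[g_t\in D\ \forall t]=1$ for every $\tau$. Player 1 *can approach $A$ while remaining in $D$* if he has such a strategy $\sigma$ with the property that for every $\varepsilon>0$ there is $T$ satisfying
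$$P_{\sigma,\tau}[d(g_t,A)<\varepsilon\ \ \forall t\ge T]>1-\varepsilon\quad\text{for every }\tau.\tag{1}$$
He can do so *at rate $\rho$* if, in addition, for every $\varepsilon>0$ there is $c$ such that $P_{\sigma,\tau}[d(g_t,A)\le c\rho(t)]\ge1-\varepsilon$ for all $\tau$ and $t$.

Player 1 can approach $A$ while remaining in $D$ *with high probability* if for every $\varepsilon>0$ there are $\sigma$ and $T$ such that (1) holds and $P_{\sigma,\tau}[g_t\in D\ \forall t]>1-\varepsilon$ for every $\tau$.

Given $A,D,I,J$, let $W\subseteq(\mathbb R^n)^{I\times J}$ be the set of matrices in which Player 1 can approach $A$ while remaining in $D$. Let $W^h\supseteq W$ be the corresponding set for the high-probability concept.

**Theorem 2** (Fournier et al., 2021). *Let $D$ be open and convex. Then $U\in W$ if and only if*

- *(C1) the set $\overline A\cap\overline D$ is approachable, and*
- *(C2) some $i\in I$ satisfies $U(i,j)\in D$ for all $j\in J$.*

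*In this case Player 1 can approach $A$ while remaining in $D$ at rate $1/\sqrt t$.*

Our main result is the following converse. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 3.** *Let $n\ge3$, and let $D\subset\mathbb R^n$ be a bounded open set whose boundary is a connected $C^\infty$ hypersurface. The following are equivalent.*

- *(a) $D$ is convex.*
- *(b) For every closed convex $A$ and all $I,J$, the set $W$ is Borel.*
- *(c) For every closed convex $A$ and all $I,J$, the set $W^h$ is $F_\sigma$.*
- *(d) There is a rate $\rho$ such that whenever Player 1 can approach a closed convex set while remaining in $D$, he can do so at rate $\rho$.*

The obstruction is local and does not require smoothness. For $a\in\{1,2\}$ put
$$K_a:=\{(x,y)\in\mathbb R^2:|y|>a|x|\},$$
and let $K_a^+$ and $K_a^-$ be the parts of $K_a$ where $y>0$ and $y<0$.

**Definition 4.** An open set $D\subseteq\mathbb R^n$ is *pinched* if there are an injective affine map $\varphi:\mathbb R^2\to\mathbb R^n$ and an open disc $V$ centered at $0$ such that
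$$K_2\cap V\subseteq\varphi^{-1}(D)\cap V\subseteq K_1.$$

**Example 5.** The set $D_0:=\{(u,v):uv>0\}$ requires the two coordinates of the average payoff to have the same strict sign. It is pinched, since $\varphi^{-1}(D_0)=K_1$ for $\varphi(x,y)=(y+x,y-x)$. We pair it with the target $A_0:=\{(u,v):u+v\le0\}$.

**Theorem 6.** *Let $D$ be pinched. There are a closed half-space $A$, action sets $I,J$, and matrices $(U_s)_{s\in[12,13]}$ that depend affinely on $s$, with the following properties.*

1. *The set $\{s:U_s\in W\}$ is analytic and not Borel.*
2. *The set $\{s:U_s\in W^h\}$ is not $F_\sigma$.*
3. *For every rate $\rho$ there is $s$ such that in $U_s$ Player 1 can approach $A$ while remaining in $D$, but not at rate $\rho$.*

A decision problem is $\Pi^0_3$ if it has the form "$\forall i\,\exists j\,\forall l$" followed by a decidable predicate. It is $\Sigma^1_1$ if it has the form "there is an infinite sequence" followed by an arithmetical predicate. Completeness refers to computable many-one reductions.

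**Theorem 7.** *Let $(A,D)=(A_0,D_0)$. Given a matrix $U$ with entries in $\mathbb Z^2$, deciding whether $U\in W$ is $\Sigma^1_1$-complete, and deciding whether $U\in W^h$ is $\Pi^0_3$-complete. There is such a matrix in which Player 1 can approach $A_0$ while remaining in $D_0$, but no computable strategy does so.*

In this section we deduce Theorem 3 from Theorem 6 and prove the upper bounds in Theorems 6 and 7.

### 2.1 Saddle Points and the Proof of Theorem 3

We use the following theorem of Sacksteder (1960); see also do Carmo and Lima (1969). *If the second fundamental form of a compact connected $C^\infty$ hypersurface in $\mathbb R^n$, $n\ge3$, is semidefinite at every point, then the hypersurface bounds a convex body.* The sign of the form may a priori depend on the point.

**Lemma 8.** *A set $D$ as in Theorem 3 is either convex or pinched.*

*Proof.* The set $D$ is open and closed in $\mathbb R^n\setminus\partial D$, so it is the bounded component of that set. If $D$ is not convex, the second fundamental form is therefore indefinite at some $p\in\partial D$. Near $p$, the set $D$ is the region strictly above the graph of a function $f$ on the tangent space, where $f(0)=0$, $df(0)=0$, and the Hessian at $0$ is indefinite. Choose independent tangent vectors $e,e'$ with
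$$f(xe+ye')=2x^2-y^2+o(x^2+y^2),$$
and put $\varphi(x,y):=p+xe+ye'$. Near the origin, $\varphi(x,y)\in D$ if and only if $f(xe+ye')<0$. We have $2x^2-y^2\le-\frac25(x^2+y^2)$ on $K_2$, and $2x^2-y^2\ge\frac12(x^2+y^2)$ outside $K_1$. Hence a small disc $V$ satisfies Definition 4. ∎

*Proof of Theorem 3.* If $D$ is not convex, then (b), (c), and (d) fail by Lemma 8 and Theorem 6.

Let $D$ be convex. Then (d) follows from Theorem 2. Let $A$ be closed and convex. By Blackwell (1956), (C1) holds if and only if the set $Y(q):=\{U(p,q):p\in\Delta(I)\}$ meets $A\cap\overline D$ for every $q\in\Delta(J)$. This is a closed condition on $U$, and (C2) is an open one. Thus $W$ is $F_\sigma$, and it remains to show that $W^h=W$.

If (C2) fails, a uniformly random action of Player 2 yields $g_1\notin D$ with probability at least $1/|J|$. If (C1) fails at $q$, let Player 2 play $q$ at every stage. Almost surely, if the play stays in $D$, all accumulation points of $(g_t)$ lie in the compact set $Y(q)\cap\overline D$, which is disjoint from $A$. In both cases $U\notin W^h$. ∎

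### 2.2 Upper Bounds

For a rate $\rho$, let $W_\rho$ be the set of matrices for which there are $c\in\mathbb N$ and a strategy $\sigma$ that remains in $D$ such that $P_{\sigma,\tau}[d(g_t,A)\le c\rho(t)]\ge\frac12$ for all $\tau$ and $t$.

**Lemma 9.** *The set $W$ is analytic and the set $W_\rho$ is Borel. For $(A_0,D_0)$ and integer matrices, membership in $W$ is $\Sigma^1_1$ and membership in $W^h$ is $\Pi^0_3$.*

*Proof.* A *requirement* on $\sigma$ is a statement of the form
$$P_{\sigma,\tau}[g_t\in B_t\ \forall t]\ge\pi\quad\text{for every }\tau,$$
where the $B_t$ are Borel sets. It holds if and only if, for every horizon $H$, its truncation to $t\le H$ holds. A truncation need only be checked against the pure strategies of Player 2 in the $H$-stage game. It is therefore a finite system of weak polynomial inequalities in finitely many coordinates of $\sigma$. The system depends on $U$ only through the set of histories of length $H$ that satisfy the memberships, and this set is a Borel function of $U$ with finitely many values.

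Two facts follow. First, the pairs $(U,\sigma)$ that meet a requirement form a Borel set. Second, since the strategy space is compact, countably many requirements can be met together if and only if for every $H$ the truncations at $H$ of the first $H$ of them can. This is a Borel condition on $U$.

The second fact, applied to each $c$, shows that $W_\rho$ is Borel. Next, $U\in W$ if and only if some $\sigma$ remains in $D$ and has the property that for every $k$ there is $T$ for which it meets the requirement
$$P_{\sigma,\tau}[d(g_t,A)<1/k\ \ \forall t\ge T]\ge1-1/k\quad\text{for every }\tau.$$
So $W$ is a projection of a Borel set, hence analytic.

For $(A_0,D_0)$ and integer matrices the truncated systems can be computed. The last condition on $\sigma$ is then arithmetical, so $W$ is $\Sigma^1_1$. By the second fact, $U\in W^h$ says that for every $k$ there is $T$ such that for every $H$ a certain finite system is solvable. Solvability is decidable by Tarski's theorem, so $W^h$ is $\Pi^0_3$. ∎

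## 3 The Case that $D$ is Pinched

The proofs of Theorems 6 and 7 have four parts.

1. In Lemma 11 we store a set $E\subseteq\mathbb N$ in one real number.
2. In Lemma 14 we show that the constraint can force Player 1 to execute a two-counter program with access to $E$.
3. In Lemma 16 we construct programs whose counters can grow sublinearly only if a designated register tends to infinity.
4. In Section 3.4 we choose the programs.

### 3.1 Menu Games and Counter Programs

A *menu* is a finite nonempty list of vectors in $\mathbb R^2$. A finite family of menus defines a game. An action of Player 1 is a menu, an action of Player 2 selects one place in every menu, and the payoff is the selected vector of the chosen menu. Although moves are simultaneous, every rule by which Player 2 replies to the current menu is a pure strategy. We therefore describe the play as if he moved second. The *position* after stage $t$ is the cumulative payoff $z_t=(x_t,y_t)$, and $y_t$ is its *height*.

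**Definition 10.** A *counter program* is a finite directed graph, with loops and parallel edges allowed, and with an initial vertex $q_0$. It acts on a pair $c=(c_1,c_2)\in\mathbb Z^2$, initially $(1,0)$. Each edge either adds $\pm1$ to one counter or carries one of the *assertions* "$c_1=0$", "$c_2=0$", and "test". For $E\subseteq\mathbb N$, an *$E$-run* is a path from $q_0$ along which all assertions are true, where "test" is true if $c=(21^m,0)$ for some $m\in E$.

The program is *proper* if the following hold for every $E$.

- (P1) No $E$-run reaches $c=(0,0)$.
- (P2) Whenever an $E$-run reaches a vertex with an outgoing test edge, $c=(21^m,0)$ for some $m\in\mathbb N$.

We write $c(l)$ for the counters after $l$ edges, and $|c|:=|c_1|+|c_2|$. Subsets of $\mathbb N$ carry the product topology. Define
$$\theta(E):=10\sum_{m\in E\cup\{0\}}21^{-m-1},\qquad s(E):=\frac6{\theta(E)}.$$

**Lemma 11.** *The map $E\mapsto s(E)$ is continuous, with values in $[12,13]$. For $m\in\mathbb N$, the distance from $6\cdot21^m$ to $s(E)\mathbb Z$ is at least $5$ if $m\in E$, and at most $1$ if $m\notin E$.*

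*Proof.* The series converges uniformly and $\frac{10}{21}\le\theta(E)\le\frac12$. The distance in question equals $s(E)\,d(21^m\theta(E),\mathbb Z)$. The fractional part of $21^m\theta(E)$ lies in $[\frac{10}{21},\frac12]$ if $m\in E$, and in $[0,\frac1{42}]$ otherwise. ∎

### 3.2 A Definition of the Game $G_s$

Fix a proper counter program and $s\in[12,13]$. Let $Q$ consist of the vertices of the program and three *audit states* $\alpha_1,\alpha_2,\alpha_3$. Fix a bijection $r:Q\to\{5,9,\dots,4|Q|+1\}$ and put $M:=10(4|Q|+1)$. All congruences below are modulo $M$.

An odd integer is *good* if it is congruent to an element of $\{-1,1\}\cup r(Q)$, and *bad* otherwise. The choice of $r$ gives two properties.

- (G1) If $x$ and $x+2$ are both good, then $x\equiv-1$.
- (G2) If $x$ is bad, then $|x|\ge3$.

For $q,q'\in Q$ and $w,v\in\mathbb Z\times\mathbb R$ write
$$\langle q,w\rangle:=(r(q),0)+Mw,\qquad [q,v,q']:=(r(q')-r(q),0)+Mv,$$
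so that $\langle q,w\rangle+[q,v,q']=\langle q',w+v\rangle$. Call $w=(w_1,w_2)$ *clear* if $|w_2|\ge2|w_1|+1$, and *blocked* if $|w_2|\le|w_1|-1$. Since $2r(q)<M$,
$$w\text{ clear}\ \Rightarrow\ \langle q,w\rangle\in K_2,\qquad w\text{ blocked}\ \Rightarrow\ \langle q,w\rangle\notin K_1.\tag{2}$$

Put $f_1:=(0,6)$, $f_2:=(2,6)$, and $f_3:=(0,s)$. The counters are represented by
$$w(c):=(0,1)+c_1f_1+c_2f_2=(2c_2,\ 1+6c_1+6c_2).$$

The *start menu* consists of the vector $\langle q_0,w(1,0)\rangle$ and the three *probes* $(-2,-6)$, $(0,-6)$, $(2,-6)$. Every other menu has a *home* $h\in\{-1,1\}\cup r(Q)$ and a *type* $(k,\ell)$. It contains the zero vector and the two probes
$$(-1-h-kM,\,-\ell),\qquad(1-h-kM,\,-\ell).$$
These other menus are the following.

- **Edge menus.** Each edge from $q$ to $q'$ has a menu with home $r(q)$ and type $(0,1)$. It also contains the *step* $[q,v,q']$, where $v=\pm f_i$ if the edge adds $\pm1$ to $c_i$, and $v=0$ for an assertion. For an assertion it further contains a *challenge*. The challenge is $[q,0,\alpha_1]$ for "$c_2=0$", $[q,0,\alpha_2]$ for "$c_1=0$", and $[q,(2,-1),\alpha_3]$ for "test".
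- **Audit menus.** Each $\alpha_i$ has a menu with home $r(\alpha_i)$ and type $(0,1)$, which also contains the step $[\alpha_i,-f_i,\alpha_i]$.
- **Escape menus.** For each home $h\in\{-1,1\}$ and each type in $\{(1,1),(0,1),(0,6)\}$ there is a menu with no further vectors.

Call this game $G_s$. Only the step of $\alpha_3$ depends on $s$, and all other vectors are integral. If the program has no test edge we omit $\alpha_3$.

The probes serve to punish Player 1 for using a menu away from its home.

**Lemma 12.** *Let the position $(x,y)$ lie in $K_1^+$, with $x$ odd and $|x|\ge3$. If Player 1 chooses the start menu, or a menu with home $h\not\equiv x$, then Player 2 can force the position out of $K_1$.*

*Proof.* The probes of a menu with home $h\not\equiv x$ lead to odd first coordinates $x'$ and $x'+2$, where $x'\equiv x-h-1\not\equiv-1$. By (G1), one of them is bad. The probes of the start menu lead to $x-2$, $x$, and $x+2$, and by (G1) one of these is bad. Player 2 selects a probe that leads to a bad coordinate.

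A bad integer is congruent to no home, so he can repeat this at every later stage. Each probe lowers the height by $1$ or by $6$. Initially $y>3$, so at some stage $-3<y\le3$. By (G2), the position is then outside $K_1$. ∎

When a menu is used at its home, the probes do Player 1 no harm. This is a consequence of the next lemma.

**Lemma 13.** *Suppose that the position lies in $K_2^-$, or has the form $(Ma\pm1,y)$ with an integer $a\ge0$ and $y>2Ma+2$. Then Player 1 can keep it in $K_2$ forever, with nonincreasing height.*

*Proof.* In $K_2^-$ he always uses the escape menu with home $1$ and type $(0,6)$. Its nonzero vectors, $(-2,-6)$ and $(0,-6)$, lie in the convex cone $K_2^-$.

A position $(Ma+h,y)$ of the second form lies in $K_2^+$. Player 1 uses an escape menu with home $h$, and repeats it as long as Player 2 selects zero.

- If $a\ge1$ he uses type $(1,1)$, which leads to $(M(a-1)\pm1,y-1)$.
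- If $a=0$ and $y>3$ he uses type $(0,1)$, which leads to $(\pm1,y-1)$.
- If $a=0$ and $2<y\le3$ he uses type $(0,6)$, which leads to $(\pm1,y-6)$.

In the first two cases the new position is again of the second form. In the third it lies in $K_2^-$. ∎

**Lemma 14.** *Let $E\subseteq\mathbb N$ and $s=s(E)$. In the game $G_s$ the following hold.*

- *(a) For every infinite $E$-run with nonnegative counters, Player 1 has a pure strategy under which every play satisfies $z_t\in K_2$ and $y_t\le7M\max_{l<t}|c(l)|$ for all $t$.*
- *(b) Player 2 has a pure strategy such that, for every play that stays in $K_1$, some infinite $E$-run satisfies $y_t\ge|c(t-1)|$ for all $t$.*

*Proof.* **Step 1:** The strategy of Player 1.

Player 1 begins with the start menu. If a probe is selected, the position is in $K_2^-$ and Lemma 13 applies. Otherwise he offers the menus of the successive edges of the run, repeating a menu whenever zero is selected. Until Player 2 selects a probe or a challenge, the position after stage $t$ is $\langle q,w(c(l))\rangle$ for some $l<t$, where $q$ is the current vertex. The point $w(c(l))$ is clear, because the counters are nonnegative.

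After a challenge Player 1 offers the corresponding audit menu until the height is negative, and then applies Lemma 13. Since the assertion was true, all points visited are clear:

- In $\alpha_1$ they are $w(j,0)$ for $j=c_1,\dots,0$, followed by $(0,-5)$.
- In $\alpha_2$ they are $w(0,j)$ for $j=c_2,\dots,0$, followed by $(-2,-5)$.
- In $\alpha_3$ they are $(2,6\cdot21^m-js)$ for $j\ge0$, with $m\in E$. These are clear by Lemma 11.

Finally, suppose that Player 2 selects a probe of an edge menu or an audit menu at a position $\langle q,w\rangle$. Then $w_1\ge0$ and $w_2\ge2w_1+1$. The new position is $(Mw_1\pm1,Mw_2-1)$, and Lemma 13 applies.

By (2), the position always lies in $K_2$. After the first stage the height rises only through steps of the run, and $1+6|c(l)|\le7|c(l)|$ by (P1). This proves (a).

**Step 2:** The strategy of Player 2.

If the first menu is not the start menu, Player 2 selects zero, and $z_1\notin K_1$. Otherwise he selects $\langle q_0,w(1,0)\rangle$. He then maintains the following invariant, unless he can force the play out of $K_1$: the position is $\langle q,w(c)\rangle\in K_1^+$, where $(q,c)$ is the end of an $E$-run and $c_1+c_2\ge1$.

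At any position $\langle q,w\rangle$ the first coordinate is odd and congruent to $r(q)$, so its absolute value is at least $3$. By Lemma 12 we may therefore assume that Player 1 offers the menu of an edge that leaves $q$.

If this edge extends the $E$-run, Player 2 selects the step. The new counters satisfy $c_1+c_2\ge0$. If $c_1+c_2=0$, then $c_2\ne0$ by (P1), and $w(c)=(2c_2,1)$ is blocked. Thus the invariant persists as long as the play stays in $K_1$.

If the edge carries a false assertion, Player 2 selects the challenge. Afterwards he selects the step of the audit menu, and punishes any other menu by Lemma 12. The audit reaches a blocked point, and all earlier points have positive height:

- In $\alpha_1$ we have $c_2\neq0$, and after $c_1+c_2$ steps the point is $(2c_2,1)$.
- In $\alpha_2$ we have $c_1\ne0$, and after $c_1+c_2$ steps the point is $(-2c_1,1)$.
- In $\alpha_3$ we have $c=(21^m,0)$ with $m\notin E$, by (P2). By Lemma 11, some $j\ge1$ satisfies $|6\cdot21^m-js|\le1$, so $(2,6\cdot21^m-js)$ is blocked.

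**Step 3:** The lower bound on the height.

By Step 2, a play that stays in $K_1$ follows an infinite $E$-run, one edge per stage. Let $c=c(t-1)$ and $w=w(c)$. Then $w_2\ge7$. Since $w$ is not blocked, $2|c_2|<w_2+1$. Consequently
$$|c|\le(c_1+c_2)+2|c_2|\le\frac{w_2-1}6+w_2+1\le Mw_2=y_t.\qquad∎$$

### 3.3 Controlling the Growth of the Counters

By Lemma 14, convergence to the lower half-plane amounts to sublinear growth of the counters. We now relate this growth to the progress of a computation.

**Definition 15.** A *register program* is a finite directed graph with an initial vertex. It acts on finitely many nonnegative integer registers $R_1,R_2,\dots$, all initially zero. An edge increments a register, decrements a positive register, asserts that a register is zero, or is a test. Let $p_1=3$, $p_2=7$, $p_3=11,\dots$ be the primes other than $2$ and $5$, and put
$$N:=\prod_ip_i^{R_i}.$$
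A test is true if $N=21^m$ for some $m\in E$, and $E$-runs are defined as before. The program is *admissible* if the following hold.

- (A1) No edge decrements $R_1$. The limit of $R_1$ along an infinite run, possibly $\infty$, is the *score* of the run.
- (A2) For every $E$, whenever an $E$-run reaches a vertex with an outgoing test edge, $N=21^m$ for some $m\in\mathbb N$.
- (A3) There is $L$ such that, for every $E$ and every infinite $E$-run of finite score, from some point on $N$ at least doubles over any $L$ consecutive edges.

**Lemma 16.** *From an admissible program $\Pi$ one can effectively construct a proper counter program, which has test edges only if $\Pi$ does, with the following properties. There are $C>0$ and $\gamma_0,\gamma_1,\ldots\in(0,1]$ such that for every $E$:*

- *(a) If $\Pi$ has an infinite $E$-run of score $k\in\mathbb N\cup\{\infty\}$, then the counter program has an infinite $E$-run with nonnegative counters and $\limsup_l|c(l)|/l\le C/k$.*
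- *(b) Every infinite $E$-run of the counter program either satisfies $|c(l)|/l\to1$ or simulates an infinite $E$-run of $\Pi$. If the simulated run has finite score $k$, then $\liminf_l|c(l)|/l\ge\gamma_k$.*

*Proof.* **Step 1:** Delays.

Add two registers $R'$ and $R''$, which enter $N$ with the primes $2$ and $5$. Let $p$ be the largest prime in use. After every edge of $\Pi$ insert a *delay*, which consists of two loops.

- A round of the first loop decrements $R_1$ and then increments either $R'$ or $R''$. The loop is left by asserting $R_1=0$.
- A round of the second loop decrements either $R'$ or $R''$ and then increments $R_1$. The loop is left by asserting $R'=0$ and then $R''=0$.

No run stays in a delay forever. A completed delay restores all registers, and has $4k+3$ edges if it was entered with $R_1=k$.

Let $N_*$ be the value of $N$ on entry. A round of the first loop multiplies $N$ by $\frac23$ or by $\frac53$. Call the delay *balanced* if the factor $\frac23$ is chosen exactly when $N\ge N_*$, and the second loop undoes these rounds in reverse order. Between rounds we then have $\frac23N_*\le N\le\frac53N_*$. Hence, throughout a balanced delay,
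$$N_*/5\le N\le2N_*.\tag{3}$$

**Step 2:** Two counters.

We apply Minsky's simulation to the delayed program, keeping $c=(N,0)$ between simulated edges. For $a,b\in\mathbb N$, the *transfer* $T(a,b)$ consists of two loops.

- A round of the first loop increments $c_2$ a total of $a$ times and then decrements $c_1$ a total of $b$ times. The loop is left by asserting $c_1=0$.
- A round of the second loop increments $c_1$ and then decrements $c_2$. The loop is left by asserting $c_2=0$.

From $(N,0)$ the transfer can be completed if and only if $b$ divides $N$, and it then ends at $(aN/b,0)$.

Replace an increment of the register with prime $p'$ by $T(p',1)$, and a decrement by $T(1,p')$. Replace the assertion that this register is zero by the following: choose $j\in\{1,\dots,p'-1\}$, add $j$ to $c_1$, perform $T(p',p')$, and subtract $j$ from $c_1$. This can be completed exactly when $p'$ does not divide $N$. Replace a test by $T(1,1)$ followed by a test edge.

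In each round the increments precede the decrements, so some counter is always positive and (P1) holds. Property (P2) follows from (A2).

If an infinite run stays forever in one loop of a transfer, then eventually every edge raises $|c|$ by $1$, so $|c(l)|/l\to1$. Every other infinite $E$-run has nonnegative counters and simulates an infinite $E$-run of the delayed program, hence of $\Pi$. Conversely, every infinite $E$-run of the delayed program is simulated in this way.

For such a run, let $N_0,N_1,\dots$ be the values of $N$ before the successive edges of the delayed program, and put $S_i:=N_0+\dots+N_{i-1}$. The length of the simulation of edge $i$, and all values of $|c|$ during it, are within a constant factor of $N_i$. Moreover, $S_{i+1}\le(1+p)S_i$ for $i\ge1$. Hence there is $C_1$, which depends only on $\Pi$, such that every time $l$ in the simulation of edge $i\ge1$ satisfies
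$$\frac1{C_1}\,\frac{N_i}{S_i}\le\frac{|c(l)|}l\le C_1\frac{N_i}{S_i}.\tag{4}$$

**Step 3:** Proof of (a).

Follow the given run with balanced delays, and fix a finite $k'$ with $1\le k'\le k$. For large $i$, the last delay completed before edge $i$ has at least $4k'$ edges. Let $N_*$ be its entry value. By (3), $S_i\ge4k'N_*/5$. The next delay has entry value at most $pN_*$, so $N_i\le2pN_*$. By (4), $\limsup|c(l)|/l\le3pC_1/k'$. This proves (a) with $C=3pC_1$.

**Step 4:** Proof of (b).

Suppose that the simulated run has finite score $k$. Divide a tail of the delayed run into blocks, each consisting of $L$ edges of $\Pi$ and their delays. A block has at most $L':=L(4k+4)$ edges, so all values of $N$ in it are within a factor $p^{L'}$ of its first value. By (A3), the tail can be chosen so that the first values of successive blocks at least double. Summing the geometric series gives
$$S_i\le O(1)+2L'p^{2L'}N_i.$$
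Since $N_i\to\infty$, Eq. (4) yields $\liminf|c(l)|/l\ge(2C_1L'p^{2L'})^{-1}$. This bound depends only on $\Pi$ and $k$. ∎

### 3.4 The Proofs of Theorems 6 and 7

Let $D$ be pinched, with $\varphi$ and $V$ as in Definition 4. Choose an affine function $\lambda$ on $\mathbb R^n$ with $\lambda(\varphi(x,y))=y$, and put $A:=\{\lambda\le0\}$.

Given an admissible program $\Pi$, let $G_s$ be the game of the counter program provided by Lemma 16. Choose $\eta>0$ so small that $\eta v\in V$ for every payoff $v$ of $G_s$ and every $s\in[12,13]$. Define
$$U_s(i,j):=\varphi\bigl(\eta\,G_s(i,j)\bigr).$$
The average payoff in $U_s$ is $g_t=\varphi(\eta z_t/t)$. Thus, for some constant $\kappa>0$,
$$z_t\in K_2\ \Rightarrow\ g_t\in D\ \Rightarrow\ z_t\in K_1,\qquad d(g_t,A)=\kappa\,\frac{\max(y_t,0)}t.\tag{5}$$
For $(A_0,D_0)$, Eq. (5) holds with $\eta=1$ and the map $\varphi$ of Example 5. With this choice the matrix is integral whenever $\Pi$ has no test edge.

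**Lemma 17.** *Let $E\subseteq\mathbb N$ and $s=s(E)$.*

- *(a) If $\Pi$ has an infinite $E$-run of infinite score, then $U_s\in W$. Otherwise $U_s\notin W$, and $U_s\notin W_\rho$ for every rate $\rho$.*
- *(b) We have $U_s\in W^h$ if and only if for every $k\in\mathbb N$ the program $\Pi$ has an infinite $E$-run of score at least $k$.*

*Proof.* Take a run of score $k\in\mathbb N\cup\{\infty\}$. By Lemmas 16(a) and 14(a) and Eq. (5), Player 1 has a strategy that remains in $D$ and guarantees $d(g_t,A)\le\delta_t$ along every play. Here $(\delta_t)$ does not depend on the play, and $\limsup\delta_t\le7M\kappa C/k$. This proves the positive assertions in (a) and (b).

Now let Player 2 use the strategy of Lemma 14(b). If no infinite $E$-run has infinite score, then by Lemma 16(b) every play that stays in $D$ satisfies $\liminf d(g_t,A)>0$. Hence $U_s\notin W$. Moreover, $P_{\sigma,\tau}[d(g_t,A)\le c\rho(t)]\to0$ for every $c$ and every $\sigma$ that remains in $D$, so $U_s\notin W_\rho$.

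If all scores are at most $k$, then every play that stays in $D$ satisfies $\liminf d(g_t,A)\ge\kappa\min(\gamma_0,\dots,\gamma_k)$. For small $\varepsilon$ the two events in the definition of $W^h$ cannot occur together, so $U_s\notin W^h$. ∎

A *chain* is a sequence $m_1<m_2<\cdots$ in which each term divides the next. Following Lusin, let $\mathcal L$ be the family of subsets of $\mathbb N$ that contain a chain.

We recall why $\mathcal L$ is not Borel. Fix a computable bijection between the nonempty finite sequences of natural numbers and the primes. For such a sequence $u$, let $m(u)$ be the product of the primes of its nonempty prefixes. Then $m(u)$ divides $m(u')$ exactly when $u$ is a prefix of $u'$. For a tree $\mathcal T$ of finite sequences put
$$E_{\mathcal T}:=\{m(u):u\in\mathcal T,\ u\text{ nonempty}\}.$$
The map $\mathcal T\mapsto E_{\mathcal T}$ is continuous, and $\mathcal T$ has an infinite branch if and only if $E_{\mathcal T}\in\mathcal L$. The set of trees with an infinite branch is not Borel (Kechris, 1995, Section 27.A), so neither is $\mathcal L$.

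Below we use the fact that every computable function can be evaluated by a deterministic register subroutine that preserves its input and clears its auxiliary registers (Minsky, 1967).

*Proof of Theorem 6.* Let $\Pi$ be the program that first sets $R_1=R_2=1$ and then proceeds in rounds. A round starts with $R_1=R_2=m$ and all other registers zero, and has three parts.

1. A loop edge increments $R_3$ an arbitrary number $j\ge0$ of times.
2. A deterministic subroutine computes $(j+1)m$ from $R_2$ and $R_3$, adds it to $R_1$ and to $R_2$, and clears all other registers.
3. A test edge leads to the next round.

At the test we have $N=21^{m'}$ with $m'=(j+2)m$, so the round can be completed exactly when $m'\in E$. An infinite run either completes infinitely many rounds and has infinite score, or stays forever in part 1 of some round. Hence $\Pi$ is admissible, with $L=1$.

A run of infinite score exists if and only if $E\in\mathcal L$. The finite scores that occur are $1$ and the elements of $E$. By Lemma 17,
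$$U_{s(E)}\in W\iff E\in\mathcal L,\qquad U_{s(E)}\in W^h\iff E\text{ is infinite}.$$

Since $E\mapsto s(E)$ is continuous, the first equivalence and Lemma 9 give assertion 1. By Baire's theorem the infinite sets do not form an $F_\sigma$ family, which gives assertion 2.

For assertion 3, fix a rate $\rho$. The family $\{E:U_{s(E)}\in W_\rho\}$ is Borel by Lemma 9, and it is contained in $\mathcal L$ by Lemma 17(a). Since $\mathcal L$ is not Borel, some $E\in\mathcal L$ lies outside this family. Then $U_{s(E)}\in W\setminus W_\rho$, so in this game Player 1 succeeds, but not at rate $\rho$. ∎

*Proof of Theorem 7.* The upper bounds are in Lemma 9.

By Kleene's normal form, every $\Sigma^1_1$ set of integers can be written as $\{e:\mathcal T_e\text{ has an infinite branch}\}$, where the trees $\mathcal T_e$ are uniformly decidable (Rogers, 1967, Chapter 16). In the program above, replace the test by a subroutine that decides whether $R_2\in E_{\mathcal T_e}$ and reaches a dead end if the answer is negative. The new program is admissible and has no test edge. It therefore yields an integer matrix, which is computable from $e$. By Lemma 17(a), this matrix is in $W$ exactly when $\mathcal T_e$ has an infinite branch.

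Next consider a $\Pi^0_3$ set $\{e:\forall i\,\exists j\,\forall l\ \Phi(e,i,j,l)\}$, where $\Phi$ is decidable and the variables range over $\mathbb N$. Given $e$, form the following program. A loop edge guesses in $R_2$ the code of a finite sequence $(j_1,\dots,j_k)$. The program then raises $R_1$ to $k$. For $l=1,2,\dots$ it checks $\Phi(e,i,j_i,l)$ for all $i\le k$, and reaches a dead end at the first failure. Finally, after every edge insert two increments of a new register whose prime is the largest in use.

This program is admissible, with $L=3$. A run that never finishes guessing has score $0$. An infinite run of score $k\ge1$ exists exactly when $\forall i\le k\ \exists j\ \forall l\ \Phi(e,i,j,l)$, and no run has infinite score. By Lemma 17(b), the resulting integer matrix is in $W^h$ exactly when $e$ belongs to the given set.

For the last assertion, restrict the quantifier over $\sigma$ in the proof of Lemma 9 to computable strategies. It becomes a quantifier over the indices of algorithms, and so defines an arithmetical subset of $W$. A $\Sigma^1_1$-complete set is not arithmetical, so this subset is proper. ∎

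## 4 Open Problems

Theorem 3 leaves out the nonconvex sets that are not pinched. These include smooth planar domains, the planar polygons in the examples of Fournier et al. (2021), and a ball from which a smaller closed ball is removed. Is $W$ a Borel set in these cases?

Our games are special: their payoffs lie in a tangent plane, the action sets are large, and the target is a half-space. An exact characterization has to cover such games, as Theorem 2 does, but our results do not exclude criteria for restricted classes of games or targets. Does Theorem 6 remain true when the target is a single point, or when Player 2 has only two actions?

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Brázdil, T., Jančar, P., and Kučera, A. (2010). Reachability games on extended vector addition systems with states. arXiv:1002.2557.

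do Carmo, M., and Lima, E. (1969). Isometric immersions with semi-definite second quadratic forms. *Archiv der Mathematik* 20, 173–175.

Fink, A. (2012). Lattice games without rational strategies. *Journal of Combinatorial Theory, Series A* 119. arXiv:1106.1883.

Fournier, G., Kuperwasser, E., Munk, O., Solan, E., and Weinbaum, A. (2021). Approachability with constraints. *European Journal of Operational Research* 292, 687–695. arXiv:1712.00781.

Harel, D. (1986). Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33, 224–248.

Hou, T.-F. (1971). Approachability in a two-person game. *Annals of Mathematical Statistics* 42, 735–744.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Larsson, U., and Wästlund, J. (2013). From heaps of matches to the limits of computability. *Electronic Journal of Combinatorics* 20. arXiv:1202.0664.

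Le Roux, S., Pauly, A., and Raskin, J.-F. (2017). Minkowski games. *STACS 2017*. arXiv:1609.07048.

Lusin, N. (1927). Sur les ensembles analytiques. *Fundamenta Mathematicae* 10, 1–95.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Niskanen, R., Potapov, I., and Reichert, J. (2016). Undecidability of two-dimensional robot games. *MFCS 2016*.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Sacksteder, R. (1960). On hypersurfaces with no negative sectional curvatures. *American Journal of Mathematics* 82, 609–630.

Spinat, X. (2002). A necessary and sufficient condition for approachability. *Mathematics of Operations Research* 27, 31–44.

Velner, Y. (2015). Robust multidimensional mean-payoff games are undecidable. *FoSSaCS 2015*. arXiv:1410.5703.
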